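# The Secret-Key Cost of Self-Healing Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed optimization algorithm is self-healing if it reaches the optimizer from every initial state. We ask whether such an algorithm can keep the local gradients from an eavesdropper. The SVL algorithm, which does not heal, transmits only the optimizer at its fixed point. Its self-healing counterpart SH-SVL discloses every local gradient in steady state. We show that disclosure is unavoidable unless the agents spend secret bits forever, and we determine the required rate. In every dimension $d\ge2$, healing at the mean-square rate $\rho$ requires $2\log_2(1/\rho)$ secret bits per step across every cut of the network. If the agents do not start out holding one another's data, the secret links must support a spanning-tree packing of the same value. These bounds cover nonlinear, randomized and time-varying algorithms with unlimited memory and public communication. An audited version of SVL matches both thresholds at every rate certified for SVL.

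## I. Introduction

Consider $n$ agents, each holding a convex function $f_i$ on $\mathbb R^d$, who exchange messages in order to compute

$$x_{\rm opt}=\arg\min_x\sum_{i=1}^n f_i(x).$$

Privacy is a common reason for solving this problem without a central server. Even when $x_{\rm opt}$ is public, the local gradients $\nabla f_i(x_{\rm opt})$ may be sensitive. In an averaging problem, for example, they determine every agent's input.

Donato Ridgley, Freeman and Lynch [1] obtained the self-healing algorithm SH-SVL from the SVL algorithm [2] by exchanging an integrator with the graph Laplacian $\mathcal L$. The exchange has a side effect that they do not discuss. At the fixed point of SVL, every agent transmits $x_{\rm opt}$ and nothing else. In SH-SVL, with design parameters $\alpha$ and $\zeta$, the transmitted signals $y^k$ satisfy

$$-\frac{\zeta}{\alpha}(\mathcal Ly^k)_i\longrightarrow\nabla f_i(x_{\rm opt})$$

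by [1, Thms. 1 and 2]. An eavesdropper who knows the weights and hears one round in steady state therefore learns all the local gradients.

In this paper we show that self-healing itself forces a leak, and we find the exact cost of preventing it. A network that has converged must keep checking that its states are consistent, and each check either reveals information or uses up a secret. The cost per step depends only on the healing rate and on how the secret links are connected. For $d\ge2$ it does not depend on $d$.

The closest work that we know is [3], which combines privacy with recovery in distributed averaging by sending masks to individual neighbors. When recovery is not required, a single exchange of zero-sum masks gives statistical privacy [4]. We know of no earlier lower bound on the continuing secret traffic that recovery requires. The impossibility results in [5] and [6] concern differential privacy and agents without prior correlation, respectively. Neither separates SVL from SH-SVL. Optimal key and communication rates are known for secure summation [7]–[9], where an unknown sum must be computed. In our lower bound the sum is always zero in normal operation, and the whole cost comes from being ready for a fault.

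We borrow several ideas. Splicing executions is standard in communication complexity [10] and is applied to private aggregation in [11]. Tree packing governs secret-key generation from pairwise keys [12], and Lemma 1 is in the spirit of the hypothesis-testing converses of [13]. Our algorithm follows the snapshot-and-repair pattern of [14]. Its two tests are real-valued versions of fingerprinting a sum [15] and of comparing replicated configurations [16], and its clock is a standard unison rule (cf. [17]).

## II. Preliminaries and Main Results

### A. Notation and terminology

Subscripts index agents and superscripts index time. Local vectors are rows, stacked into $n\times d$ matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Logarithms have base two. The symbols $H$, $h$, $I(\cdot\,;\cdot)$ and $D$ denote entropy, differential entropy, mutual information and relative entropy.

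An *algorithm* gives each of $n\ge2$ agents a state $\xi_i$ in a Borel subset of a Euclidean space. At step $k$, agent $i$ computes messages from $\xi_i^k$, $f_i$ and fresh private randomness. After receiving its messages, it computes an estimate $x_i^k$ and a new state. The rules are arbitrary measurable maps and may depend on $i$, $k$ and the network.

*Public* messages travel along a digraph $\mathcal G$ and are overheard. We denote those of steps $0,\dots,k$ by $Y^k$. *Hidden* messages travel over links $e=\{i,j\}$ and are not overheard. One bit of shared key, used as a one-time pad, provides one hidden bit.

An algorithm is *self-healing with rate* $\rho\in(0,1)$ if for every $B$ there is a $C_B$ such that

$$\mathbb E\|x_i^k-x_{\rm opt}\|^2\le C_B\,\rho^{2k}\qquad\text{for all }i,k \tag{1}$$

whenever $\|\xi_j^0\|\le B$ and $\|\nabla f_j(0)\|\le B$ for all $j$. The convergence theorems of [1] give bounds of this form.

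A *preparation* is a measurable rule that chooses the initial states from $f=(f_1,\dots,f_n)$ and a random *stored secret* $S$ independent of $f$. It may, for instance, place the network at a fixed point. A preparation is *local* if $\xi_i^0$ depends only on $(f_i,x_{\rm opt},S)$.

A prepared algorithm has *hidden rates* $R=(R_e)$ if, for some constant $c$, the record of link $e$ through step $k$ lies almost surely in a fixed set of size at most $2^{R_ek+c}$. Executions from other initial states are not restricted. A prepared algorithm is *private* if $H(S)<\infty$ and, for every $k$, the law of $Y^k$ depends on $f$ only through $x_{\rm opt}$.

For a partition $\mathcal P$ of the agents, let $R(\mathcal P)$ be the total rate of the links that join different parts. The *minimum cut* and the *strength* of $R$ are

$$\lambda(R)=\min_{|\mathcal P|=2}R(\mathcal P),\qquad \tau(R)=\min_{|\mathcal P|\ge2}\frac{R(\mathcal P)}{|\mathcal P|-1}.$$

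### B. Assumptions

The SVL iteration is

$$\begin{aligned}v^k&=\mathcal Lw_1^k,& w_1^{k+1}&=w_1^k+\beta w_2^k-\alpha\nabla F(x^k)-\gamma v^k,\\ x^k&=w_1^k-\delta v^k,& w_2^{k+1}&=w_2^k-v^k,\end{aligned}\tag{2}$$

where $\nabla F(x)$ has rows $\nabla f_i(x_i)$ and $\alpha,\beta\neq0$. Only $w_1$ is transmitted. The optimal fixed point $w^\star$ is

$$w_{1i}^\star=x_{\rm opt},\qquad w_{2i}^\star=(\alpha/\beta)\nabla f_i(x_{\rm opt}).$$

**(A1)** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.

**(A2)** The graph $\mathcal G$ is fixed and strongly connected, with $\mathcal L\mathbf 1=0$ and $\mathbf 1^\top\mathcal L=0$.

**(A3)** There are constants $c_0$ and $\rho_0\in(0,1)$, independent of $f$, such that every trajectory of (2) with $\mathbf 1^\top w_2^0=0$ satisfies

$$\|w^k-w^\star\|\le c_0\rho_0^k\|w^0-w^\star\|.$$

*Remark 1.* Assumption (A3) is what the quadratic Lyapunov function of [2, Thm. 10] certifies. Suitable parameters are given in [2, Thm. 12] when $I_n-\mathbf 1\mathbf 1^\top/n-\mathcal L$ has spectral norm below one. Our lower bounds use neither (A2) nor (A3).

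### C. Results

SVL prepared at $w^\star$ is private and local with $R=0$. The following cost is therefore due entirely to self-healing.

**Theorem 1.** *Assume (A1)–(A3), and let $d\ge2$ and $\rho\in[\rho_0,1)$. A private algorithm with hidden rates $R$ that is self-healing with rate $\rho$ exists if*

$$\lambda(R)>2\log(1/\rho),$$

*and does not exist if $\lambda(R)<2\log(1/\rho)$. If the preparation must be local, both statements hold with $\tau(R)$ in place of $\lambda(R)$.*

We prove three more detailed results.

**Disclosure (Theorem 2):** without hidden messages, every deterministic self-healing algorithm reveals each local gradient at the rate at which it heals.

**Continuing cost (Theorem 3):** for any algorithm, a shortfall in hidden traffic is paid for by a steady leak of the data or of the stored secret.

**Optimal audits (Theorem 4):** SVL can be made self-healing at any budget above the thresholds, with the same rate and no added leak in fault-free operation.

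## III. Disclosure by Deterministic Algorithms

**Theorem 2.** *Suppose that a deterministic algorithm without hidden messages satisfies (1). If two executions $(f,\xi^0)$ and $(f',\xi'^0)$ obey the bound $B$ and produce the same $Y^k$, then for every $i$,*

$$\|\nabla f_i(x_{\rm opt})-\nabla f_i'(x'_{\rm opt})\|\le(2n+4)L\sqrt{C_B}\,\rho^k .$$

*Proof.* Form a third execution in which agent $i$ takes its function and initial state from the second execution, and all other agents take theirs from the first. It also obeys the bound $B$. By induction, through step $k$ each agent sends and receives the same messages as in the execution it came from. It therefore produces the same estimates.

Let $\hat x$ be the optimizer of the third problem and put $\varepsilon=\sqrt{C_B}\rho^k$. Applying (1) at an agent $j\ne i$ gives $\|\hat x-x_{\rm opt}\|\le2\varepsilon$. Applying it at $i$ gives $\|\hat x-x'_{\rm opt}\|\le2\varepsilon$.

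The total gradient of the third problem is $nL$-Lipschitz and vanishes at $\hat x$. At $x_{\rm opt}$ it equals $\nabla f_i'(x_{\rm opt})-\nabla f_i(x_{\rm opt})$, so this difference has norm at most $2nL\varepsilon$. Moving the argument of $\nabla f_i'$ to $x'_{\rm opt}$ adds at most $4L\varepsilon$. ∎

The initial states in Theorem 2 need not be known to the eavesdropper, so masks or keys stored in them give no protection.

## IV. Lower Bounds on Secret Traffic

### A. Mixing executions

With randomness and hidden messages, a spliced execution only has some probability of looking normal. We now bound that probability from below.

Consider $q$ parties with inputs $g=(g_1,\dots,g_q)$ and independent private randomness. They speak in a fixed order and produce a transcript $Z=(Z_1,\dots,Z_\ell)$. Each message is a function of the speaker's input, its randomness and the earlier messages. All spaces are standard Borel.

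**Lemma 1.** *Let $Q$ be the law of $(g,Z)$ when $g\sim\pi$. Let $P$ be the law when the inputs are drawn independently from the marginals $\pi_a$. If $I(g;Z)<\infty$, then*

$$D(Q_Z\|P_Z)\le\sum_{a=1}^qI(g_a;Z)-I(g;Z),$$

*where all mutual informations are computed under $Q$.*

*Proof.* Given $g$ and $Z_{<j}$, the parties' random variables are independent, and the law of party $a$'s variable depends only on $(g_a,Z_{<j})$. This follows by induction, since conditioning on one more message changes only the speaker's factor. Hence $Z_j$ is drawn from a kernel $\kappa_j(\cdot\mid Z_{<j},g_{a(j)})$, where $a(j)$ is the speaker. The kernels are the same under $P$ and $Q$.

Let $Q_j$ be the conditional law of $Z_j$ given $Z_{<j}$ under $Q$. Let $\varphi_j$ be a jointly measurable density of the absolutely continuous part of $\kappa_j$ with respect to $Q_j$. By the chain rule,

$$\sum_j\mathbb E_QD(\kappa_j\|Q_j)=I(g;Z)<\infty.$$

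Thus each $\log\varphi_j$ is $Q$-integrable, and the functions $p_a(z,g_a)=\prod_{j:a(j)=a}\varphi_j$ satisfy

$$\sum_a\mathbb E_Q\log p_a=I(g;Z).\tag{3}$$

Put $\bar p_a(z)=\int p_a(z,g_a)\,\pi_a(dg_a)$. Discarding the singular parts of the kernels and integrating over the independent inputs gives the inequality of measures

$$P_Z\ge\Big(\prod_a\bar p_a\Big)Q_Z.\tag{4}$$

By Jensen's inequality, for $Q_Z$-almost every $z$,

$$\log\bar p_a(z)\ge\mathbb E_Q[\log p_a\mid Z=z]-D(Q_{g_a|Z=z}\|\pi_a).$$

The right side is integrable, with mean $\mathbb E_Q\log p_a-I(g_a;Z)$. In particular, $\bar p_a>0$ almost surely. So (4) gives $D(Q_Z\|P_Z)\le-\sum_a\mathbb E_Q\log\bar p_a$, and (3) completes the proof. ∎

### B. The partition bound

Fix a partition $\mathcal P=\{V_1,\dots,V_q\}$ with $q\geq2$, and choose one agent in each part. Give the chosen agent of $V_a$ the function

$$\tfrac\mu2\|x\|^2-\langle g_a,x\rangle,\qquad g_a\in[-1,1]^d,$$

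and give all other agents $\frac\mu2\|x\|^2$. Then $x_{\rm opt}=\sum_a g_a/(n\mu)$. Let $\pi$ be the uniform law on the slice $\sum_a g_a=0$, on which $x_{\rm opt}=0$.

**Theorem 3.** *Let a prepared algorithm have hidden rates $R$ and be self-healing with rate $\rho$. Suppose that $q=2$ or that the preparation is local. If $g\sim\pi$, then*

$$\liminf_{k\to\infty}\frac{I(g;Y^k)+I(S;Y^k\mid g)}{k}\ \ge\ (q-1)\,\bar d\,\log(1/\rho)-R(\mathcal P),\tag{5}$$

*where $\bar d=\min(d,2)$. For deterministic algorithms, (5) holds with $\bar d=d$. The entropy of $S$ may be infinite.*

*Proof.* We may assume that the right side is positive. The numerator equals $I(g,S;Y^k)$, which is at least $I(g;Y^k\mid S)$. By Fatou's lemma, it suffices to prove the bound for $I(g;Y^k)$ with the value of $S$ fixed.

*Step 1: initial states.* On the slice, the prepared states in $V_a$ are a function of $g_a$ alone. For $q=2$, this holds because $g_a$ determines $g$. For a local preparation, it holds because $x_{\rm opt}=0$. We use the same functions to assign initial states when $g$ is off the slice.

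Let $\Omega_B$ be the event that every initial state has norm at most $B$, where $B\ge\sqrt d$. Then $\pi(\Omega_B)\to1$ as $B\to\infty$, and

$$I(g;Y^k)\ge\pi(\Omega_B)\,I(g;Y^k\mid g\in\Omega_B).$$

It therefore suffices to prove the bound with $\pi$ replaced by $\pi(\cdot\mid\Omega_B)$ for each large $B$. After this replacement, (1) holds with one constant $C_B$ both under $\pi$ and under the product of its marginals. Any $q-1$ of the vectors $g_a$ determine $g$ under $\pi$, and they have a bounded joint density with bounded support.

*Step 2: the transcript.* Regard each part as one party. Let $Z$ consist of $Y^k$ and the hidden messages between different parts through step $k$, in chronological order, followed by the indicator of

$$A=\{\|x_1^k\|\le k\rho^k\}.$$

This is a transcript of the kind considered in Lemma 1. Under $Q$,

$$I(g;Z)\le I(g;Y^k)+R(\mathcal P)k+O(1).\tag{6}$$

We need only consider those $k$ for which $I(g;Y^k)$ is finite.

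Write $g_{-b}=(g_a)_{a\ne b}$. Subadditivity of conditional differential entropy gives

$$\sum_{a\ne b}I(g_a;Z)\le\sum_{a\ne b}h(g_a)-h(g_{-b}\mid Z)=I(g;Z)+c_b.$$

Here $c_b=\sum_{a\ne b}h(g_a)-h(g_{-b})$ is finite by Step 1 and does not depend on $k$. Summing over $b$ and applying Lemma 1 yields

$$(q-1)\,D(Q_Z\|P_Z)\le I(g;Z)+O(1).\tag{7}$$

*Step 3: healing separates the two laws.* Under $Q$ the optimizer is zero, so (1) and Markov's inequality give $Q(A)\ge1-C_B/k^2$.

Under $P$, the optimizer has a bounded density with bounded support. If $\|x_{\rm opt}\|\ge2k\rho^k$, then $A$ implies $\|x_1^k-x_{\rm opt}\|\ge\|x_{\rm opt}\|/2$. Hence, for $k\ge1$ and $c=2\max(1,\sqrt{C_B})$,

$$P(A\mid g)\le\min\Big\{1,\ \big(ck\rho^k/\|x_{\rm opt}\|\big)^2\Big\}.\tag{8}$$

Fix $0<m<\bar d$. We claim that $P(A\mid g)\le(ck\rho^k/\|x_{\rm opt}\|)^m$. For $m\le2$, this follows from $\min(1,t^2)\le t^m$. For a deterministic algorithm it holds for every $m>0$, because the left side of (8) is zero or one.

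Since $m<d$, we have $\mathbb E_P\|x_{\rm opt}\|^{-m}<\infty$, and so $P(A)=O(k^m\rho^{mk})$. By data processing,

$$D(Q_Z\|P_Z)\ge Q(A)\log\frac1{P(A)}-1\ge mk\log(1/\rho)-o(k).$$

Combine this with (6) and (7), and let $m\uparrow\bar d$. ∎

*Remark 2.* The second term in the numerator of (5) is the amount of stored secret that has been spent. A pad distributed in advance must thus be consumed at the same rate as the hidden traffic it replaces. Unlike Theorem 2, the bound counts leaked bits without saying which digits of the gradients they concern.

*Remark 3.* Theorem 3 also holds under the independent edgewise packet loss of [1], because a receiver can simulate such loss with its private randomness.

## V. Synthesis of Private Self-Healing Algorithms

### A. The defect of SVL

By (A2), iteration (2) conserves the *defect* $s=\mathbf 1^\top w_2$. It also has a symmetry. The substitution

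$$f_i\mapsto f_i+\langle g_i,\cdot\rangle,\qquad w_{2i}\mapsto w_{2i}+(\alpha/\beta)g_i\tag{9}$$

leaves $\beta w_2-\alpha\nabla F(x)$ unchanged. It therefore maps trajectories to trajectories with the same messages.

**Lemma 2.** *There is a $c_1$ such that every trajectory of (2) with defect $s$ satisfies*

$$\|w^k-w^\star\|\le c_1\big(\rho_0^{k}\|w^0-w^\star\|+\|s\|\big).$$

*Proof.* Apply (9) with $g_1=-(\beta/\alpha)s$ and $g_i=0$ for $i\neq1$. The new trajectory has zero defect and stays at distance $\|s\|$ from the old one. By (A1), the optimizer moves by at most $\|g_1\|/(n\mu)$, and each optimal gradient moves by at most $(1+L/(n\mu))\|g_1\|$. The new fixed point is thus within $O(\|s\|)$ of $w^\star$. Now use (A3) and the triangle inequality. ∎

It remains to detect a nonzero defect cheaply and without exposing its summands.

### B. The audit

Algorithm 1 checks the defect once in every block of $N\ge4n$ steps. It uses $J$ random seeds per block, as specified below.

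> **Algorithm 1: Audited SVL**
>
> **Initialization:** The SVL states, the clocks $t_i\in\mathbb Z_{\ge0}$, the scratch registers and any tables are arbitrary.
>
> **At every step:** Execute (2) in public. Broadcast $t_i$, and replace it by one plus the largest clock among $i$ and its in-neighbors.
>
> **When the clock equals a multiple $t$ of $N$:** Clear the scratch registers, record $z_i=w_{2i}$, and run four stages of $n$ steps each. Ignore audit messages that do not belong to the current stage.
>
> 1. Agent 1 draws the seeds, with independent entries uniform on $[0,\rho^{-t}]$, and floods them in public.
> 2. Run the tree test or the table test over the hidden links.
> 3. Flood any alarm in public.
> 4. If there is an alarm, *repair*: deliver $s=\sum_iz_i$ to agent 1 over the hidden links. Agent 1 subtracts $s$ from its row of $w_2$ at the end of the block.

**Tree test.** We use the fractional form of the Nash-Williams–Tutte theorem [18, Ch. 51]. If $\tau(R)>0$, there are spanning trees $\mathcal T_1,\dots,\mathcal T_J$ and weights $\chi_j>0$ such that

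$$\sum_j\chi_j=\tau(R),\qquad\sum_{j:\,e\in\mathcal T_j}\chi_j\le R_e\quad\text{for all }e.$$

Tree $j$ has a seed $r_j\in\mathbb R^d$ and a modulus $M_j=2^{\lfloor\chi_jN\rfloor}$. By passing one partial sum along each link of the tree, the agents deliver

$$\sum_i\lfloor M_j\langle r_j,z_i\rangle\rfloor\bmod M_j$$

to agent 1. It raises an alarm unless the result is congruent to one of $0,-1,\dots,-(n-1)$.

**Table test.** Each agent keeps a table $T_i\in\mathbb R^{n\times d}$, whose $j$th row we write as $T_i[j]$. In stage 1, each agent $j$ also floods $\Delta_j=z_j-T_j[j]$ in public, and every agent adds $\Delta_j$ to row $j$ of its table. Agent 1 raises an alarm if the rows of its updated table do not sum to zero.

Each of the $J$ links with $R_e>0$ has a seed $r_e\in\mathbb R^{n\times d}$ and a modulus $M_e=2^{\lfloor R_eN\rfloor}$. One endpoint $i$ sends $\lfloor M_e\langle r_e,T_i\rangle\rfloor\bmod M_e$, and the other raises an alarm if its own value differs. In a repair, the whole of $z$ is flooded over the hidden links and every table is set to $z$.

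Put $\nu=\tau(R)$ for the tree test and $\nu=\lambda(R)$ for the table test. Call a state *clean* if the clocks equal a common multiple of $N$, the defect is zero, and the tables (if any) are equal.

**Lemma 3.** *Consider a block that starts with all clocks equal to $t$ and with defect $s$.*

*(i) If the starting state is clean, there is no alarm and the block ends in a clean state. A block with an alarm also ends in a clean state.*

*(ii) If $\rho^{-t}\|s\|_\infty\ge n^2$, the probability of no alarm is at most $\theta=(8n)^J2^{-\nu N}$.*

*Proof.* In the tree test,

$$M_j\langle r_j,s\rangle-n<\sum_i\lfloor M_j\langle r_j,z_i\rangle\rfloor\le M_j\langle r_j,s\rangle,\tag{10}$$

so there is no alarm when $s=0$. In the table test, equal tables all become $z$ after the update, and the rows of $z$ sum to $s$. So a clean state raises no alarm there either. Since (2) conserves the defect, a repair cancels it exactly, and a repair also equalizes the tables. This proves (i).

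For (ii), let $r$ have independent entries uniform on $[0,\Lambda]$, and suppose that $\Lambda\|b\|_\infty\ge1$. Condition on all entries of $r$ except one that multiplies a largest entry of $b$. Then $\langle r,b\rangle$ is uniform on an interval of length $\ell\ge1$, which can be covered by at most $2\ell$ unit intervals. Hence

$$\mathbb P\big(\operatorname{dist}(\langle r,b\rangle,\mathbb Z)<\varepsilon\big)\le4\varepsilon.\tag{11}$$

If tree $j$ raises no alarm, then (10) gives $\operatorname{dist}(\langle r_j,s\rangle,\mathbb Z)<n/M_j$. By (11), this has probability at most $4n/M_j\le8n\,2^{-\chi_jN}$. Multiplying over the independent seeds proves (ii) for the tree test.

In the table test, $T_j[j]=z_j$ after the update. We may assume that the rows of $T_1$ sum to zero, since otherwise an alarm is certain. Then

$$s=\sum_j\big(T_j[j]-T_1[j]\big),$$

so in some entry two tables differ by at least $\|s\|_\infty/n$. Order the agents by that entry. Two consecutive values differ by at least $\|s\|_\infty/n^2$. Splitting the order there gives a cut such that $\|T_i-T_j\|_\infty\ge\|s\|_\infty/n^2$ on every crossing link $e=\{i,j\}$.

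Such a link raises no alarm only if $\operatorname{dist}(\langle r_e,T_i-T_j\rangle,\mathbb Z)<1/M_e$. By (11), this has probability at most $8\cdot2^{-R_eN}$. The cut does not depend on the seeds, and its total rate is at least $\lambda(R)$. Multiplying over its links proves (ii). ∎

### C. Convergence and privacy

**Theorem 4.** *Assume (A1)–(A3). Let $d\ge1$, $\rho\in[\rho_0,1)$ and $N\ge4n$, and suppose that*

$$N\big(\nu-2\log(1/\rho)\big)>J\log(8n).\tag{12}$$

*Then Algorithm 1 has the following properties.*

*(i) It is self-healing with rate $\rho$, and $w^k\to w^\star$ in mean square at the same rate. The constants do not depend on the initial clocks. At most one block starting after step $n+N$ contains a repair.*

*(ii) From a clean state, link $e$ carries at most $R_eN$ bits per block, on a fixed schedule. If $\sum_ig_i=0$, then applying (9) to a clean state and adding $(\alpha/\beta)g$ to every table leaves the law of the entire public transcript unchanged.*

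*(iii) With the preparation $w=w^\star$, $t_i=0$, $T_i=w_2^\star$ and empty scratch registers, it is private and has hidden rates $R$. The tree test uses no tables, and its preparation is local.*

*Proof.* (i) For $k\ge n-1$, every clock equals $k+\max_jt_j^0\ge k$. The agents therefore start a common block at some step $k_0$ with $n-1\le k_0<n+N$. Until then, the real values that can enter $w$ are changed only by clearing, copying, adding, subtracting and steps of (2). Seeds and residues affect them only by deciding whether a repair occurs. Thus $\|w^{k_0}-w^\star\|$ and the defect $s$ at $k_0$ are bounded deterministically in terms of $B$, whatever the initial clocks. We condition on the state at $k_0$.

Let $K$ be the end of the first block from $k_0$ onward that has an alarm, with $K=\infty$ if there is none. By Lemma 3(i), no later block has an alarm. If $s=0$, a repair does not change $w$, and the claim follows from (A3).

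Suppose that $s\ne0$. Let $k_1\ge k_0$ be the first block start with $\rho^{-k_1}\|s\|_\infty\ge n^2$. By minimality,

$$\|s\|\rho^{-k_1}\le\max\big\{\|s\|\rho^{-k_0},\ \sqrt d\,n^2\rho^{-N}\big\}.\tag{13}$$

Since the clock is at least $k$, Lemma 3(ii) gives $\mathbb P(K>k_1+jN)\le\theta^j$ for all $j\ge0$. Condition (12) says that $\theta<\rho^{2N}$. Hence $K$ is almost surely finite, and

$$\mathbb E\rho^{-2K}\le\rho^{-2k_1}\sum_{j\ge0}\theta^j\rho^{-2N(j+1)}=\frac{\rho^{-2k_1}}{\rho^{2N}-\theta}.\tag{14}$$

Lemma 2 applies from $k_0$ until the repair, the repair moves $w$ by $\|s\|$, and (A3) applies from $K$ onward. Using $\rho_0\le\rho$, and $\rho^{k-K}\ge1$ for $k\le K$, we obtain a constant $c_2$ such that

$$\|w^k-w^\star\|\le c_2\big(\rho^{k-k_0}\|w^{k_0}-w^\star\|+\|s\|\rho^{k-K}\big)\qquad(k\ge k_0).$$

Square this and take expectations. By (13) and (14), the result is at most $\rho^{2k}$ times a constant that is bounded in terms of $B$. The steps before $k_0$ only enlarge the constant. Finally,

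$$x^k-\mathbf 1x_{\rm opt}=(I_n-\delta\mathcal L)(w_1^k-w_1^\star),$$

which gives (1).

(ii) By Lemma 3(i), no alarm ever occurs. Link $e$ then carries $\sum_{j:e\in\mathcal T_j}\lfloor\chi_jN\rfloor$ or $\lfloor R_eN\rfloor$ bits per block, and both are at most $R_eN$. The transformed state is also clean. Run both executions with the same seeds. Their SVL messages agree by (9), and their clocks agree. Their increments $\Delta_j$ agree because $z$ and the tables are shifted equally. There are no other public messages.

(iii) The prepared state is clean and $w^k=w^\star$ for all $k$. The public messages consist of $x_{\rm opt}$, the clock values, the seeds and $\Delta_j=0$. The hidden rates follow from (ii), and locality follows from the formula for $w^\star$. ∎

*Proof of Theorem 1.* For a private algorithm, $I(g;Y^k)=0$ and $I(S;Y^k\mid g)\le H(S)<\infty$, so the left side of (5) is zero. Hence

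$$R(\mathcal P)\ge2(|\mathcal P|-1)\log(1/\rho)$$

for every two-part partition, and for every partition if the preparation is local. Conversely, if $\nu>2\log(1/\rho)$, then (12) holds for large $N$ and Theorem 4 applies. ∎

*Remark 4.* The transient can be protected with one-time masks, as in [4]. Start the tree version with zero clocks, $w_1^0=0$, and $w_2^0$ an isotropic Gaussian of variance $\varsigma^2$ on the subspace $\mathbf 1^\top w_2=0$. Take two problems that differ by linear terms $g_i$ with zero sum. By Theorem 4(ii) and data processing, the relative entropy between their infinite transcripts is at most $\alpha^2\|g\|^2/(2\beta^2\varsigma^2)$ nats.

*Remark 5.* A repair sends real vectors over the hidden links, but only after a fault. If those links can carry only bits, the repair can be done in public. Theorem 1 is unaffected, although a fault then discloses a snapshot $z$.

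## VI. Examples

### A. Total secret traffic

Summing over the $n$ single-agent cuts gives $\sum_eR_e\ge n\lambda(R)/2$, with equality on a cycle with equal rates. The partition into single agents gives $\sum_eR_e\ge(n-1)\tau(R)$, with equality on a tree with equal rates. By Theorem 1, the infimum of the total secret traffic, in bits per step, is

$$n\log(1/\rho)\ \text{ in general},\qquad 2(n-1)\log(1/\rho)\ \text{ with a local preparation}.$$

Allowing every agent to store all the gradients thus saves less than a factor of two.

### B. Classification example

The classification problem of [1] has $n=7$, $d=28$ and a reported worst-case SVL rate of $0.9544$. At that rate, the two totals above are about $0.47$ and $0.81$ bits per step for the whole network. By Theorem 3, a deterministic algorithm with a local preparation needs at least $11.3$ bits per step.

Approaching the thresholds requires long blocks, which enlarges the constant in (1). Short blocks are still inexpensive. A single tree with $N=28$ and one 10-bit residue per link per block satisfies (12), and it uses about $2.14$ bits per step in total.

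## VII. Summary and Future Work

A self-healing network must keep spending secrets in order to remain private, even after it has converged. For $d\ge2$ we found the exact threshold: the minimum cut of the secret links, or their strength when the preparation is local, must reach $2\log(1/\rho)$ bits per step. Randomized audits of the quantity conserved by SVL match both bounds.

We have not settled the case of equality. For $d=1$, our lower and upper bounds differ by a factor of two. Algorithm 1 assumes exact arithmetic and lossless links, and its audit must be reconfigured when the set of agents changes. Its privacy guarantee is information-theoretic and concerns an outside eavesdropper. Finding the corresponding thresholds under packet loss, and against coalitions of curious agents, remains open.
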